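# Auditing Fairness without Coins: An Impossibility Result and the Price of Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak auditor, in the sense of Ajarra and Basu (2026), observes i.i.d. decisions of a black-box model. It must select, from a strategic class of allowed updates, a model with nearly the same statistical parity. The proposed universal auditor, Empirical Property Optimization (EPO), uses no randomness of its own. We show that no auditor of this kind is universal.

We construct a countable strategic class that a randomized auditor handles with $O(\epsilon^{-3})$ samples per group, but on which every deterministic auditor has error arbitrarily close to $1$ at every sample size. The failure occurs on realizable instances, and it persists when the data have densities. For classes of VC dimension $d$ and constant accuracy, we show that determinism can cost $\Omega(\log^* d)$ extra samples and never costs more than $\widetilde O(\log^2 d)$. The separation extends to robust risk and to proper multiclass PAC learning.

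## 1 Introduction

Deployed models are replaced often, so a fairness audit is more useful if it also identifies an acceptable replacement. Ajarra and Basu (2026) formalize this task as *weak auditing*. Their EPO oracle returns the member of the strategic class whose empirical parity is closest to that of the black box. They analyze it through uniform convergence, which confines the guarantee to classes of finite dimension.

One may hope to extend EPO to richer classes by regularization, careful tie-breaking or sample splitting. These changes keep the audit deterministic, so that the model owner or a court can recompute it from the data. Determinism also appears harmless. The sample is already random, and any candidate update can be checked on fresh data. We ask:

> **Q1:** *Can every weakly auditable strategic class be audited deterministically?*

For a class of finite VC dimension the answer is yes, since EPO succeeds. The question then becomes quantitative:

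> **Q2:** *How many more samples can the best deterministic auditor need than the best randomized one?*

### 1.1 Related Work: Randomness in Auditing and Learning

Yan and Zhang (2022) study deterministic and randomized fairness auditors that query the model and know the input distribution. There, a deterministic auditor receives no random input at all. Larsen et al. (2024) and Noarov and Roth (2026) remove randomness from the *predictor*. All our predictors are deterministic, and we study the procedure that selects one.

Weak auditing is close to the general learning setting of Shalev-Shwartz et al. (2010), whose generic learning rule is randomized, and to the EMX problem of Ben-David et al. (2019). Asilis et al. (2025) relate EMX to proper multiclass learning and allow randomized learners.

The closest phenomenon occurs in positive-only learning, where deterministic and randomized proper learners are known to behave differently; see Ben-David, Mansouri and Mehrotra (2026) and the work they build on. In that model negative examples are never observed, so a candidate's error cannot be estimated. To our knowledge, ours is the first separation of learnability for a problem in which every candidate can be validated on the data.

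Our lower bound adapts the blocker construction of Alon, Friedgut, Kalai and Kindler (2023, Lemma 3.3) for Levine's hat problem. Other borrowed techniques are credited where they appear.

### 1.2 Contributions

1. **Randomness is necessary.** We answer Q1 negatively with an explicit class (Theorem 1). Neither a bounded number of random bits nor continuously distributed data removes the obstruction (Theorems 1 and 3).

2. **The price of determinism.** We place the answer to Q2 between $\Omega(\log^* d)$ and $\widetilde O(\log^2 d)$ (Theorems 4 and 5). The upper bound is exponentially smaller than the $O(d)$ given by EPO or by standard derandomization.

3. **Other properties.** We obtain the same separation for auditing robust risk at VC dimension one, and for proper multiclass learning (Corollaries 6 and 7).

## 2 Preliminaries

The input space $\mathcal X$ is partitioned into protected groups $\mathcal X_0$ and $\mathcal X_1$. We identify a binary model with the set of inputs it accepts. A strategic class $\mathcal F$ is a family of models. All classes are countable, as are all input spaces except that of Theorem 3.

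An *instance* consists of distributions $\mathcal D_a$ on $\mathcal X_a\times\{0,1\}$ for $a\in\{0,1\}$, where the label is the decision of the black box. Let $P_a$ be the input marginal of $\mathcal D_a$. The statistical parities of a model and of the black box are
$$\mu(f)=|P_0(f)-P_1(f)|,\qquad \mu^*=\big|\mathbb E_{\mathcal D_0}y-\mathbb E_{\mathcal D_1}y\big|.$$
The *audit loss* is $\mathcal L(f)=|\mu(f)-\mu^*|$, and $\mathrm{OPT}=\inf_{f\in\mathcal F}\mathcal L(f)$. We write $\widehat{\mathcal L}_S$ for the audit loss under the empirical distributions of a sample $S$. EPO minimizes $\widehat{\mathcal L}_S$. An instance is *realizable* if its labels are given by a member of $\mathcal F$.

## 3 Auditing with Coins

**Definition 1 (Weak auditor).** An $(\epsilon,\delta)$-weak auditor receives $m$ i.i.d. examples from each $\mathcal D_a$ and returns some $f\in\mathcal F$. On every instance, it must satisfy $\mathcal L(f)\le\mathrm{OPT}+\epsilon$ with probability at least $1-\delta$. It is *deterministic* if $f$ is a function of the ordered sample. The least sufficient $m$ is denoted by $m^{\rm det}(\mathcal F,\epsilon,\delta)$ for deterministic auditors and by $m^{\rm rand}(\mathcal F,\epsilon,\delta)$ for randomized ones.

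This is the task described in the text and Figure 1 of Ajarra and Basu. Their displayed audit risk compares OPT with $\mu(f)$ instead of $\mathcal L(f)$. We regard this as a misprint, since on realizable instances it would ask for zero parity whatever the black box does. They also request an estimate of $\mu(f)$, which costs $O(\epsilon^{-2}\log(1/\delta))$ further samples and no coins.

**The strategic class.** There are sites $j=1,2,\dots$, and site $j$ holds $4^j$ resources. An applicant belongs to a protected group and requests a small bundle of resources at one site:
$$\mathcal B_j=\{B\subseteq[4^j]:|B|\le j\},\qquad \mathcal X_a=\{(a,j,B):j\ge1,\ B\in\mathcal B_j\}.$$
A model may accept any finite set of applicants, provided that at each site some resource is requested by none of them.

**Definition 2 (Spare-resource class).** For $\omega\in\prod_j[4^j]$, let $G_\omega=\{(a,j,B):\omega_j\notin B\}$. The class $\mathcal F^\star$ consists of all finite sets contained in some $G_\omega$. For each $f\in\mathcal F^\star$, fix a *witness* $\omega(f)$ with $f\subseteq G_{\omega(f)}$.

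Enumerate each group in order of nondecreasing site. Let $\mathcal I_k$ be the family of sets that, within each group, are unions of at most $k$ finite intervals. Our auditor runs EPO on a random subclass, in the spirit of the probabilistic representations of Beimel et al. (2013).

> **Algorithm 1: EPO on a random subclass**
>
> 1. Set $\alpha=\epsilon/12$, $k=\lceil1/\alpha\rceil$ and $J_0=\lceil\log_2(4/\alpha)\rceil$.
> 2. Draw $\lceil\log_2(2/\delta)\rceil$ independent tails $(\omega_j)_{j>J_0}$, each with independent uniform coordinates.
> 3. Let $W$ contain every $\omega$ that has one of these tails, and let $\mathcal F_W=\{I\cap G_\omega:I\in\mathcal I_k,\ \omega\in W\}$.
> 4. Return a minimizer of $\widehat{\mathcal L}_S$ over $\mathcal F_W$.

Intervals can be shrunk to have sampled endpoints. Thus only the coordinates up to the largest sampled site are needed, and each run uses finitely many fair coins.

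## 4 Auditing Statistical Parity

### 4.1 A Class That Requires Randomness

**Theorem 1 (Separation).**

*(a) For all $\epsilon,\delta\in(0,1)$, we have $m^{\rm rand}(\mathcal F^\star,\epsilon,\delta)=O(\epsilon^{-3}+\epsilon^{-2}\log(1/\delta))$.*

*(b) Let $m\ge1$, $r\ge0$ and $\gamma>0$. For every auditor for $\mathcal F^\star$ that uses $m$ samples per group and at most $r$ random bits, there is a realizable instance with $\mu^*=1$ on which the output always has $\mu(f)\le\gamma$.*

*In particular, $m^{\rm det}(\mathcal F^\star,\epsilon,\delta)=\infty$ for all $\epsilon,\delta\in(0,1)$.*

Part (a) is proved in Appendix A. The class shatters every finite set of applicants with empty bundles, so its VC dimension is infinite. Hence Proposition 9 of Ajarra and Basu, which rules out auditing such classes, does not hold under Definition 1. We use none of their results.

Part (b) rests on the following lemma. It produces a population in which the auditor rejects everyone whose request it has not seen.

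**Lemma 2 (Blocking Lemma).** *Given integers $q\ge1$, $M\ge2$ and $r\ge0$, define sites by*
$$j_1=2^r(2M)^q,\qquad j_{i+1}=j_i\,|\mathcal B_{j_i}|.$$
*For every map $A:\mathcal X^q\times\{0,1\}^r\to\mathcal F^\star$, there are bundles $B_i\in\mathcal B_{j_i}$, $i\in[M]$, with the following property. Write $x_i^a=(a,j_i,B_i)$. For each $i$, whenever all $q$ inputs lie in $\{x_h^0,x_h^1:h\ne i\}$, the output of $A$ contains neither $x_i^0$ nor $x_i^1$.*

**Proof.** Fix $i$ and bundles $B_{-i}=(B_h)_{h\ne i}$. Run $A$ on all tuples from $\{x_h^0,x_h^1:h\ne i\}$ with all bit strings. Let $\Lambda_i(B_{-i})$ collect the $j_i$-th coordinates of the witnesses of the outputs. Then $|\Lambda_i(B_{-i})|\le j_1$. It suffices to arrange that $\Lambda_i(B_{-i})\subseteq B_i$ for all $i$ simultaneously.

Choose the bundles in the order $B_M,\dots,B_1$. Once $B_{i+1},\dots,B_M$ are fixed, put
$$B_i=\bigcup_{B'_1\in\mathcal B_{j_1},\,\dots,\,B'_{i-1}\in\mathcal B_{j_{i-1}}}\Lambda_i(B'_1,\dots,B'_{i-1},B_{i+1},\dots,B_M).$$
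This set has at most $j_1\prod_{h<i}|\mathcal B_{j_h}|=j_i$ elements, so it belongs to $\mathcal B_{j_i}$. It contains $\Lambda_i(B_{-i})$ however $B_1,\dots,B_{i-1}$ are chosen afterwards. ∎

**Proof of Theorem 1(b).** Label group 0 by $1$ and group 1 by $0$. The auditor then becomes a map as in Lemma 2, with $q=2m$. Take $M\ge\max(2,2m/\gamma)$, and let $P_a$ be uniform on $x_1^a,\dots,x_M^a$.

The labels are realized by $f^*=\{x_1^0,\dots,x_M^0\}$. This model lies in $\mathcal F^\star$ because its sites are distinct and $|B_i|<4^{j_i}$. Clearly $\mu^*=1$.

A sample involves at most $2m$ of the $M$ indices, and the output $f$ rejects both applicants of every other index. Therefore $P_0(f)$ and $P_1(f)$ both lie in $[0,2m/M]$, and $\mu(f)\le\gamma$. ∎

Property-preserving updates are abundant in this instance. Draw $\omega$ uniformly, and accept the group-0 members of $G_\omega$ at sites up to $j_M$. This model has parity exactly $1$ with probability at least $1-2^{1-j_1}$. A prospect class of nearly full measure therefore does not ensure that a deterministic auditor finds a member.

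One might blame the small support of the instance, since a sample from a density has infinitely many random digits. These digits do not help. Replace the input space by $\mathcal X\times[0,1)$ and each $f\in\mathcal F^\star$ by $f\times[0,1)$. The models can then be viewed as finite unions of unit intervals on the real line.

**Theorem 3 (Continuous data).** *The resulting class satisfies Theorem 1(a). For every $\gamma\in(0,1)$ and every measurable deterministic auditor with any fixed sample size, there is a realizable instance with piecewise constant densities and $\mu^*=1$ on which $\mu(f)\le\gamma$ with probability at least $1-\gamma$.*

The proof is in Appendix B.1.

### 4.2 Classes of Finite Dimension

Keeping finitely many sites gives a quantitative lower bound, proved in Appendix B.2.

**Theorem 4 (Price of determinism: lower bound).** *For every sufficiently large $d$, there is a class $\mathcal F$ on at most $d$ points, and hence of VC dimension at most $d$, such that for all $\epsilon,\delta\in(0,1)$,*
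$$m^{\rm rand}(\mathcal F,\epsilon,\delta)=O\big(\epsilon^{-3}+\epsilon^{-2}\log(1/\delta)\big),\qquad m^{\rm det}(\mathcal F,1/2,\delta)=\Omega(\log^*d).$$
*The implied constants are absolute.*

The next theorem shows that no class can have a gap polynomial in $d$.

**Theorem 5 (Price of determinism: upper bound).** *Let $\mathcal F$ have VC dimension at most $d$. Let $\epsilon,\eta\in(0,1)$ and $\Gamma=\log_2(4+d+\log_2(1/\eta))$. Then*
$$m^{\rm det}(\mathcal F,\epsilon+\eta,1/4)\le m^{\rm rand}(\mathcal F,\epsilon,1/100)+O\!\left(\frac{\Gamma^2\log\Gamma}{\eta^2}\right).$$

Repetition and validation reduce the failure probability as usual.

The standard derandomization, following Newman (1991), replaces the coins by a fixed list of candidates and validates all of them. The list has size $2^{O(d)}$, so this costs $O(d)$ samples and gains nothing over EPO. We instead use the fact that *most* candidates on the list are good. We prove that a short sublist containing a good candidate can be found among $N$ candidates with $\widetilde O((\log\log N)^2)$ samples. The proof is in Appendix C.

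### 4.3 Other Properties

For a perturbation map $\mathcal U$, the robust risk of $h$ is $\Pr[\exists z\in\mathcal U(x):h(z)\ne y]$. To audit this property, we assume that each example $(x,y)$ comes with the robust loss of the black box on it. Definition 1 then applies with robust risk in place of parity.

**Corollary 6 (Robust risk).** *There are a countable class of VC dimension one and a perturbation map whose robust risk has a randomized weak auditor with $O(\epsilon^{-3}+\epsilon^{-2}\log(1/\delta))$ samples. There is no deterministic weak auditor for any $\epsilon,\delta\in(0,1)$, even on realizable instances.*

Conjecture 13 of Ajarra and Basu posits a complexity measure that characterizes this problem. By Corollary 6, one measure cannot serve both kinds of auditor.

**Corollary 7 (Proper learning).** *There is a countable multiclass hypothesis class with a randomized proper agnostic PAC learner using $O(\epsilon^{-3}+\epsilon^{-2}\log(1/\delta))$ samples. It has no deterministic proper PAC learner, even in the realizable case.*

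Both proofs are in Appendix D.

## 5 Discussion and Future Work

The set of auditable strategic classes depends on whether the auditor may toss coins. No deterministic refinement of EPO is universal, although in our example it is enough to randomize the class over which EPO runs.

Three questions remain. (i) We have not closed the gap between $\log^*d$ and $\widetilde O(\log^2d)$. (ii) Our class was designed for the separation, and we do not know whether a standard architecture exhibits it. (iii) Theorem 5 concerns samples only, and an efficient version would require new ideas.

## Appendix A: Proofs for Randomized Auditors

We use the parameters of Algorithm 1. Facts 1 and 2 are stated in Appendix E.

**Lemma 8 (Random subclass).**

*(i) Fix $f\in\mathcal F^\star$ and measures $P_a$ on $\mathcal X_a$, each of total mass at most $1$. With probability at least $1-\delta/2$ over $W$, some $f'\in\mathcal F_W$ satisfies $\sum_a|P_a(f)-P_a(f')|\le3\alpha$.*

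*(ii) For every $W$ and every distribution, $O(\alpha^{-3}+\alpha^{-2}\log(1/\delta))$ samples estimate the masses of all members of $\mathcal F_W$ within $\alpha$, with probability at least $1-\delta/8$.*

**Proof.** (i) Let $\omega$ agree with $\omega(f)$ up to site $J_0$ and have a random tail. Members of $f$ at sites up to $J_0$ lie in $G_\omega$. An applicant at a site $j>J_0$ lies outside $G_\omega$ with probability at most $j4^{-j}\le2^{-J_0}$. Hence
$$\mathbb E\,(P_0+P_1)(f\setminus G_\omega)\le2\cdot2^{-J_0}\le\alpha/2.$$
By Markov's inequality and independence of the tails, with probability at least $1-\delta/2$ some $\omega\in W$ has $(P_0+P_1)(f\setminus G_\omega)\le\alpha$. Fix this $\omega$ and put $g=f\cap G_\omega$.

Now work within group $a$. Let $H$ be the set of points of mass greater than $\alpha$, so that $|H|+1\le k$. Let $Z_t$ consist of the first $t$ points of the group, and set
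$$I_t=(g\cap H)\cup(Z_t\setminus H).$$
This set differs from an interval in at most $|H|$ points, so it is a union of at most $k$ intervals.

The sequence $P_a(I_t\cap G_\omega)$ starts at $P_a(g\cap H)\le P_a(g)$ and increases in steps of at most $\alpha$. Since $g$ is finite, it eventually reaches at least $P_a(g)$. Some term is therefore within $\alpha$ of $P_a(g)$. Combining the choices for the two groups gives $f'$.

(ii) For fixed $\omega$, the family $\{I\cap G_\omega:I\in\mathcal I_k\}$ has VC dimension at most $4k$. Moreover $|W|\le\lceil\log_2(2/\delta)\rceil\,2^{J_0(J_0+1)}$, and $J_0^2=O(1/\alpha)$. Apply Fact 1 with a union bound over $W$. ∎

**Proof of Theorem 1(a).** Fix $f$ with $\mathcal L(f)\le\mathrm{OPT}+\alpha$. By Lemma 8(i), with probability at least $1-\delta/2$ the class $\mathcal F_W$ contains a model of loss at most $\mathrm{OPT}+4\alpha$.

Apply Lemma 8(ii) to each group, and Hoeffding's inequality to the two label means. With probability at least $1-\delta/2$, we get $|\widehat{\mathcal L}_S-\mathcal L|\le4\alpha$ on all of $\mathcal F_W$. On both events, the output has loss at most $\mathrm{OPT}+12\alpha=\mathrm{OPT}+\epsilon$. ∎

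## Appendix B: Lower Bounds for Deterministic Auditors

### B.1 Continuous Data Do Not Help (Theorem 3)

The randomized auditor ignores the second coordinate. For the lower bound, label the groups as in Theorem 1(b). Take $q=2m$, $r=0$ and $M\ge4m^2/\gamma$. These numbers determine the sites $j_1,\dots,j_M$ of Lemma 2.

Consider a tuple $\mathbf x$ of $m$ applicants from each group, located at distinct sites $j_{u_1},\dots,j_{u_{2m}}$. There are finitely many such tuples. For $t\in(0,1)^M$, let $\phi_{\mathbf x}(t)$ be the auditor's output when the $l$-th applicant has second coordinate $t_{u_l}$.

Each $\phi_{\mathbf x}$ is measurable and has countable range. By the Lebesgue density theorem, almost every $t$ is a density point of its own level set, simultaneously for all $\mathbf x$. Fix such a $t$. For some $\rho>0$, the cube $\prod_i[t_i-\rho,t_i+\rho]$ lies in $(0,1)^M$, and every $\phi_{\mathbf x}$ equals $\phi_{\mathbf x}(t)$ on at least a $1-\gamma/2$ fraction of it.

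Let $A$ be the discrete map that gives each applicant at site $j_i$ the second coordinate $t_i$ and then runs the auditor. Define it arbitrarily on other inputs, and apply Lemma 2 to it. Let $P_a$ draw $i$ uniformly from $[M]$ and return $x_i^a$ with a second coordinate uniform on $[t_i-\rho,t_i+\rho]$. This instance is realizable and has $\mu^*=1$.

The $2m$ sampled indices are distinct with probability at least $1-2m^2/M\ge1-\gamma/2$. Given distinct indices, the auditor agrees with $A$ with probability at least $1-\gamma/2$. In that case $\mu(f)\le2m/M\le\gamma$. ∎

### B.2 Finite Domains (Theorem 4)

Let $\mathcal X^{(J)}$ be the set of applicants at sites up to $J$. Take the largest $J$ with $|\mathcal X^{(J)}|\le d$, and let $\mathcal F=\{f\in\mathcal F^\star:f\subseteq\mathcal X^{(J)}\}$. Since $\mathcal F^\star$ is closed under subsets, intersecting the output of Algorithm 1 with $\mathcal X^{(J)}$ gives the randomized bound.

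For $m\ge1$, use Lemma 2 with $q=2m$, $r=0$ and $M=8m$. If $j_M\le J$, the proof of Theorem 1(b) forces loss at least $3/4$ with certainty, while $\mathrm{OPT}=0$.

We have $|\mathcal B_j|\le(4^j+1)^j\le2^{3j^2}$. For $j\ge8$, both $j|\mathcal B_j|$ and $|\mathcal X^{(j)}|$ are therefore at most $2^{4j^2}\le2^{2^j}$. Since $j_1=(16m)^{2m}\ge8$,
$$\log^*|\mathcal X^{(j_M)}|\le2M+\log^*j_1\le Cm$$
for an absolute constant $C$. Thus $j_M\le J$ whenever $Cm<\log^*d$. ∎

## Appendix C: Derandomizing an Auditor (Theorem 5)

### C.1 Avoiding a Random Sparse Set

**Definition 3 (Avoider).** An *$(n,s)$-avoider* with $m$ samples and risk $\gamma$ is a deterministic map $V$ from $m$-tuples of subsets of $[n]$ to $[n]$ with the following property. If $B_1,\dots,B_{m+1}$ are i.i.d. from any distribution on sets of size at most $s$, then
$$\Pr[V(B_1,\dots,B_m)\in B_{m+1}]\le\gamma.$$

A uniformly random element has risk at most $s/n$ without any samples. We seek a deterministic substitute. Fix an integer $k\ge2$ and put $\lambda=\lceil5k\log_2(k+1)\rceil$.

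The first lemma handles very sparse sets. It combines the random tournaments of Erdős (1963) with the leave-one-out argument of Haussler et al. (1994).

**Lemma 9.** *If $s\ge1$ and $n\ge2^{\lambda s}$, there is an $(n,s)$-avoider with $k$ samples and risk $1/(k+1)$.*

**Proof.** Let $q=(k+1)^s$ and $K=q^5$. Then $q\ge3$ and $q\ge ks$. Let $\Omega$ be the family of nonempty subsets of $[K]$ of size at most $k$. Since $|\Omega|\le K^k\le2^{\lambda s}$, we may identify $\Omega$ with a subset of $[n]$ and intersect all samples with it.

For each nonempty $U\subseteq[K]$ with $|U|\le k+1$, choose $\chi(U)\in U$ uniformly and independently. For $u\in[K]$, define
$$Y_u=\{w\in\Omega:u\notin w,\ \chi(w\cup\{u\})=u\}.$$

We claim that, for some $\chi$, every $B\subseteq\Omega$ with $|B|\le s$ lies in some $Y_u$. Fix a nonempty $B$. At least $K-ks$ indices $u$ belong to no member of $B$. For these $u$ and for $w\in B$, the sets $w\cup\{u\}$ are all distinct. The events $B\subseteq Y_u$ are therefore independent, and each has probability at least $1/q$. All of them fail with probability at most
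$$\exp(-(K-ks)/q)\le\exp(1-q^4).$$
There are at most $K^{ks}\le\exp(5q^2)$ choices of $B$. Since $5q^2+1<q^4$, the claim follows.

Fix such a $\chi$, and fix indices $u(B)$ with $B\subseteq Y_{u(B)}$. The avoider returns
$$V(B_1,\dots,B_k)=\{u(B_1),\dots,u(B_k)\}\in\Omega.$$

Take any $B_1,\dots,B_{k+1}$, and let $U=\{u(B_1),\dots,u(B_{k+1})\}$. Suppose that the output computed without $B_i$ lies in $B_i$. Then it lies in $Y_{u(B_i)}$, so $u(B_i)$ occurs only once in the sequence and equals $\chi(U)$. This holds for at most one $i$. Exchangeability gives the risk bound. ∎

The second lemma reduces a given problem to a much sparser one. It roughly squares $\log(n/s)$ at a cost of $k$ samples. Random panels of this kind are familiar from leader election (Russell and Zuckerman, 2001). Fix $s$ and write $n(\sigma)=s\,2^{2\lambda\sigma}$.

**Lemma 10.** *Let $\sigma\ge8$ be even. An $(n(\sigma^2/4),s)$-avoider with $m$ samples and risk $\gamma$ yields an $(n(\sigma),s)$-avoider with $m+k$ samples and risk $\gamma+1/(k+1)$.*

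**Proof.** Put $n=n(\sigma)$, $n'=n(\sigma^2/4)$ and $h=2^{\lambda\sigma}$. Draw $n'$ *panels* independently and uniformly from $[n]^h$. A set $B$ *overloads* a panel if at least $\sigma$ of the panel's positions hold elements of $B$. For $|B|=s$, this has probability at most $(hs/n)^\sigma=2^{-\lambda\sigma^2}$.

The probability that some set of size $s$ overloads at least $s$ panels is at most
$$\binom ns\binom{n'}s2^{-\lambda\sigma^2s}\le\Big(e^2\,2^{\,2\lambda\sigma+\lambda\sigma^2/2-\lambda\sigma^2}\Big)^s<1.$$
Fix panels for which this does not occur. For $|B|\le s$, let $O(B)\subseteq[n']$ index the panels that $B$ overloads. Then $|O(B)|\le s$.

Run the given avoider on $O(B_1),\dots,O(B_m)$ to select a panel $v$. Define
$$B^v=\begin{cases}\{i\in[h]:v_i\in B\}&\text{if $B$ does not overload $v$,}\\ \emptyset&\text{otherwise.}\end{cases}$$
Given $v$, the sets $B^v$ formed from later samples are i.i.d. and have size at most $\sigma$. Apply the $(h,\sigma)$-avoider of Lemma 9 to the next $k$ of them. If it selects position $i$, return $v_i$.

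If a fresh set $B$ contains $v_i$, then either $B$ overloads $v$ or $i\in B^v$. These events have probabilities at most $\gamma$ and $1/(k+1)$. ∎

**Proposition 11.** *If $R\ge0$ is an integer with $2^R\ge\log_2s$, there is an $(s2^{16\lambda},s)$-avoider with $(R+1)k$ samples and risk $(R+1)/(k+1)$.*

**Proof.** Let $\sigma_i=4\cdot2^{2^i}$. Then $\sigma_0=8$, $\sigma_{i+1}=\sigma_i^2/4$ and $\sigma_R\ge s$. Lemma 9 gives an $(n(\sigma_R),s)$-avoider. Apply Lemma 10 successively with $\sigma=\sigma_{R-1},\dots,\sigma_0$. ∎

### C.2 From Avoiders to Auditors

**Step 1: Parameters.** For a large absolute integer constant $C_1$, set
$$\alpha=\eta/4,\quad R=\lceil\Gamma\rceil+C_1,\quad k=100(R+1),\quad p=32\lambda+6,\quad b=\lceil8\alpha^{-2}\ln(400p)\rceil,$$
where $\lambda$ is determined by $k$ as above. A *batch* $T$ consists of $b$ examples from each group.

Pair the examples across the groups. Then $\widehat{\mathcal L}_T(f)$ is a 1-Lipschitz function of each of two empirical means of $[-1,1]$-valued variables. For each fixed $f$, Hoeffding's inequality gives
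$$\Pr_T\big[|\widehat{\mathcal L}_T(f)-\mathcal L(f)|>\alpha\big]\le4e^{-b\alpha^2/8}\le\frac1{100p}.\tag{1}$$

Draw a sample $S$ for an optimal randomized $(\epsilon,1/100)$-weak auditor. Let $\nu$ be the law of its output given $S$. This law is a deterministic function of $S$. By Markov's inequality, with probability at least $9/10$ over $S$,
$$\nu\{f:\mathcal L(f)\le\mathrm{OPT}+\epsilon\}\ge9/10.\tag{2}$$

**Step 2: A finite list.** The function $\widehat{\mathcal L}_T$ takes values in $\{0,1/b,\dots,1\}$. Let $\theta_T$ be the least such value with $\nu\{\widehat{\mathcal L}_T\le\theta_T\}\ge1/2$. Put $E_T=\{f:\widehat{\mathcal L}_T(f)>\theta_T\}$, so that $\nu(E_T)\le1/2$ for every possible batch.

On any $v$ models, the trace of $E_T$ is determined by their values at the $2b$ inputs, the empirical parity of the labels, and $\theta_T$. By Fact 2, there are at most $(v+1)^{b2^{d+2}}(b+1)^2$ traces. The family $\{E_T\}_T$ thus has VC dimension $O(b^24^d)$.

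Apply Fact 1 to $\nu$ with accuracy $1/6$. We obtain a list $f_1,\dots,f_N$ with $N=O(b^24^d)$, such that every $E_T$ contains at most $2N/3$ of its entries. We have $\log_2N=O(d+\log(1/\eta)+\log R)$, so $2^R\ge\log_2N$ when $C_1$ is large enough.

**Step 3: Menus.** A *menu* is a $p$-tuple of entries of the list. A batch $T$ *rejects* a menu if all entries of the menu lie in $E_T$.

Draw $n=N2^{16\lambda}$ independent uniform menus. The sets $E_T$ have at most $2^N$ traces on the list. The probability that some batch rejects at least $N$ menus is therefore at most
$$2^N\binom nN(2/3)^{pN}\le\big(2e\,2^{16\lambda-p/2}\big)^N<1.$$
So there are $n$ menus of which every batch rejects at most $N$. For each $S$, fix one such list and one such family of menus. The random choices above only prove existence, and the auditor makes none.

**Step 4: The auditor.** Draw $(R+1)k$ fresh batches, and convert each into the set of indices of the menus it rejects. Give these sets to the $(n,N)$-avoider of Proposition 11, whose risk is at most $1/100$. It selects a menu. Draw one more batch, and return the entry of this menu with the least empirical loss.

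This auditor is deterministic. Beyond $S$, the number of samples it uses per group is
$$((R+1)k+1)\,b=O(\eta^{-2}\Gamma^2\log\Gamma).$$

**Step 5: Correctness.** Fix $S$ satisfying (2), and let $T$ be a fresh batch. By (1) and Markov's inequality, with probability at least $9/10$ the models with $|\widehat{\mathcal L}_T-\mathcal L|>\alpha$ have $\nu$-mass at most $1/10$. On this event, (2) gives
$$\theta_T\le\mathrm{OPT}+\epsilon+\alpha.$$

Call a menu *poor* if all its entries have loss greater than $\mathrm{OPT}+\epsilon+2\alpha$. By the last display and a union bound in (1), a fresh batch rejects any fixed poor menu with probability at least $1-1/10-1/100>1/2$. The avoider therefore selects a poor menu with probability at most $1/50$.

If the selected menu is not poor, then by (1) the final step returns a model of loss at most $\mathrm{OPT}+\epsilon+4\alpha$, except with probability $1/100$. The total failure probability is at most $1/10+1/50+1/100<1/4$. ∎

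## Appendix D: Additional Auditing Scenarios

### D.1 Robust Risk (Corollary 6)

As in Montasser et al. (2019), each hypothesis receives its own perturbation point. Let $\mathcal X'=\mathcal X\sqcup\mathcal F^\star$. For $f\in\mathcal F^\star$, let $h_f$ be the indicator of the single point $f\in\mathcal X'$. This class has VC dimension one. Define
$$\mathcal U(x)=\{x\}\cup\{f\in\mathcal F^\star:x\notin f\}\quad(x\in\mathcal X),\qquad\mathcal U(f)=\mathcal X'\quad(f\in\mathcal F^\star).$$
The robust loss of $h_f$ vanishes exactly on the examples $(x,0)$ with $x\in f$. Its robust risk is thus $1-P(f)$, where $P(\{x\})$ is the probability of the example $(x,0)$.

The randomized auditor runs EPO over $\{h_f:f\in\mathcal F_W\}$. Apply Lemma 8(i) to a model of loss at most $\mathrm{OPT}+\alpha$ and to the restrictions of $P$ to the two groups. It shows that the subclass contains a model of loss at most $\mathrm{OPT}+4\alpha$. By Lemma 8(ii) and Hoeffding's inequality, all empirical audit losses are within $2\alpha$ of their true values. With probability at least $1-\delta$, the output has loss at most $\mathrm{OPT}+8\alpha$.

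Now consider a deterministic auditor with $m$ samples. Set all labels and black-box losses to zero, and apply Lemma 2 with $q=m$ and $r=0$. Let the inputs be uniform on $f^*=\{x_1^0,\dots,x_M^0\}$. The black box $h_{f^*}$ has robust risk zero. The output always has robust risk at least $1-m/M$, and $M$ is arbitrary. ∎

### D.2 Proper Multiclass Learning (Corollary 7)

We use names of hypotheses as labels, following Daniely and Shalev-Shwartz (2014) and the EMX reduction of Asilis et al. (2025). The label set is $\{\circ\}\sqcup\mathcal F^\star$. Put $h_f(x)=\circ$ if $x\in f$, and $h_f(x)=f$ otherwise. Then
$$\mathrm{err}(h_f)=1-\Pr[x\in f,\ y=\circ]-\Pr[x\notin f,\ y=f].$$

The randomized learner draws $W$ and an auxiliary sample of size $\lceil\alpha^{-1}\ln(2/\delta)\rceil$. Its candidates are the $h_f$ for which $f$ lies in $\mathcal F_W$ or occurs as an auxiliary label. It minimizes the empirical error over these candidates on a fresh sample.

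Fix $h_f$ whose error is within $\alpha$ of the infimum. If $\Pr[y=f]\ge\alpha$, then $h_f$ is a candidate with probability at least $1-\delta/2$. Otherwise, with the same probability, Lemma 8(i) gives a candidate of error at most $\mathrm{err}(h_f)+4\alpha$.

The first probability in the display is estimated within $\alpha$ for all candidates, by Lemma 8(ii) and by Hoeffding's inequality for the auxiliary ones. So is the second, by Fact 1, because those events are disjoint for different $f$. With probability at least $1-\delta$, the excess error is at most $9\alpha\le\epsilon$.

For a deterministic proper learner, set all labels to $\circ$ and use the input distribution constructed as in Appendix D.1. The instance is realized by $h_{f^*}$, and the output always has error at least $1-m/M$. ∎

## Appendix E: Useful Technical Results

**Fact 1 (Uniform convergence; Talagrand, 1994).** There is an absolute constant $C$ with the following property. For a countable family of sets of VC dimension at most $v$, where $v\ge1$, and for any distribution, $C\alpha^{-2}(v+\log(1/\delta))$ i.i.d. samples estimate the masses of all the sets within $\alpha$, with probability at least $1-\delta$.

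**Fact 2 (Dual growth; Assouad, 1983, and Sauer, 1972).** If $\mathcal F$ has VC dimension at most $d$, its dual class has VC dimension less than $2^{d+1}$. Consequently, for any $f_1,\dots,f_v\in\mathcal F$, the vector $(f_1(x),\dots,f_v(x))$ takes at most $(v+1)^{2^{d+1}}$ values as $x$ ranges over $\mathcal X$.
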